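# Clique Density, Spectral Gap and Betti Number: A Sharp Trade-off for Quantum Topological Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear-depth algorithm of Ubaru et al. for quantum topological data analysis is designed for dense clique complexes whose Laplacian has a large spectral gap. Its output is informative only if the normalized Betti number is large as well. We determine how far these three requirements can be met together.

Consider a clique complex on $n$ vertices, an order $k\ge1$, and $r=k+1$. Suppose that at least an $e^{-L}$ fraction of the $r$-sets are simplices, and that the nonzero eigenvalues of the $k$th Laplacian are at least $\delta n$. We prove that a $k$-dimensional hole can exist only if $\delta\le 1/r$ and $r^3\max\{1,\delta n\}=O(Ln^2)$, and that the normalized Betti number is at most
$$\Big(C\min\Big\{\sqrt{L/r},\ \frac{L}{\delta r^2}\Big\}\Big)^r .$$
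Explicit complexes attain this bound, up to the absolute constant $C$, whenever $1/r\le L\le r$ and the two necessary conditions hold with a constant factor to spare.

For fixed $L>0$, the highest order of a hole is therefore $\Theta(n^{2/3})$, and the least degree of the algorithm's step-function polynomial on an informative input is $\Theta(k^{3/2}\log k)$. We also show that, when $L$ is below a small constant times $(r\delta)^2$, the Betti number equals the number of small diagonal entries of the Laplacian, so classical sampling estimates it. When the density and $r\delta$ are both within a sufficiently small constant of $1$, detecting a hole is NP-complete.

## 1 Introduction

Quantum algorithms for data analysis usually achieve their speedups under several promises on the input. Each promise may be mild on its own, but the algorithm is useful only if some input satisfies all of them and still has a nontrivial answer. We study this question for Betti number estimation.

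**Quantum Topological Data Analysis (QTDA):** Lloyd, Garnerone and Zanardi [2] gave a quantum algorithm that estimates the $k$th Betti number $\beta_k$ of a clique complex, divided by the number $|S_k|$ of $k$-simplices, to additive error $\epsilon$. The NISQ-QTDA algorithm of Ubaru et al. [1] replaces Grover search by rejection sampling and phase estimation by a polynomial filter. Its stated depth is $O(n\log(1/(\delta\epsilon)))$, where $\delta$ is the normalized spectral gap. In return, its stated running time contains the factor $\zeta_k^{-2\log(1/(\delta\epsilon))}$, where $\zeta_k$ is the fraction of possible $k$-simplices that are present. The algorithm is thus aimed at complexes of constant density, large gap and high order.

Examples of dense complexes and examples of gapped complexes are given separately in [1]. A later version [3] adds a large Betti number as a third requirement. Berry et al. [5] showed that complete multipartite graphs have large gaps and large Betti numbers, and a recent account [6] describes them as the only known family with provably large Betti numbers. Their density is about $e^{-k}$.

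The closest general bound is Kozlov's theorem that these graphs maximize $\beta_k$ for a given $n$ [7]; see also Adamaszek [8] and Beers and Botnan [9]. It takes no account of the gap, and it does not improve as the density approaches $1$. Aharoni, Berger and Meshulam [10] and Lew [11] bound the smallest Laplacian eigenvalue from below in order to show that homology vanishes. Our question concerns the gap above a nonzero kernel.

On the computational side, Betti numbers of clique complexes are #P-hard to compute and NP-hard to approximate multiplicatively [12]. Detecting a hole is $\mathsf{QMA}_1$-complete when hole-free inputs have an inverse-polynomial gap [13]. Apers et al. [14] estimate normalized Betti numbers of clique complexes classically in time $\mathrm{poly}(n)\,2^{O(\delta^{-1/2}\log(1/\epsilon))}$, given random simplices. A revised analysis of NISQ-QTDA gives a sample bound of the same form [4].

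**Our Contributions:** We prove a joint bound on density, gap and Betti number for all clique complexes (Theorem 1). We match it by explicit examples in the parameter range stated in the abstract (Theorem 2). Without a gap requirement, we also find the asymptotically exact constant in the base when $1/r\le L=o(r)$ and $n$ is large (Theorem 3). We then treat the inputs most favourable to NISQ-QTDA, where density and gap are both nearly maximal (Theorems 4 and 5), and the approximate Betti numbers proposed in [1] for inputs without a gap (Theorem 6).

The main argument has three ingredients: (a) density confines most non-edges to a small set of vertices, which we call hubs; (b) the Pauli representation of the boundary operator in [1] makes the hubs a bounded perturbation; and (c) a spectral gap forces every harmonic chain to place most of its vertices on the hubs, if these are few.

**Outline:** Section 2 fixes notation and recalls the algorithm. Section 3 develops the three ingredients. Section 4 states the theorems and their consequences for quantum advantage. Auxiliary arguments are in Appendix A, and the theorems are proved in Appendix B.

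## 2 Preliminaries

We first describe the complexes and operators, and then the quantities that govern NISQ-QTDA. Homology has real coefficients and logarithms are natural.

### 2.1 Topological Data Analysis

Let $V$ be a set of $n$ points. The *far graph* $H$ joins two points if their distance exceeds the resolution scale. We write $u\sim v$ for its edges, $N(v)$ for the neighbours of $v$, and $N(\sigma)=\bigcup_{v\in\sigma}N(v)$. The number of edges of a graph $F$ is $|F|$.

The Vietoris–Rips, or clique, complex $\Gamma$ consists of the independent sets of $H$, including the empty set. Every graph $H$ arises from a metric with distances $1$ and $2$.

Throughout, $k\ge1$ and $r=k+1$. The set $S_k$ of simplices with $r$ vertices is assumed nonempty, and $\zeta_k=|S_k|/\binom nr$.

The simplices form an orthonormal basis of the chain space. Let $a_u$ be the Jordan–Wigner operator that removes the vertex $u$ with the usual sign, and let $a_u^*$ be its adjoint on the chain space. Thus $a_u^*$ inserts $u$ when the result is a simplex and otherwise gives zero. For $W\subseteq V$ put
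$$\partial=\sum_{u\in V}a_u,\qquad B_W=\sum_{u\in W}(a_u+a_u^*),\qquad B=B_V .$$
The Laplacian $\Delta_k$ is the restriction of $B^2=\partial^*\partial+\partial\partial^*$ to the span of $S_k$. Its kernel consists of the *harmonic* chains, those with $\partial\phi=\partial^*\phi=0$, and has dimension $\beta_k$.

On the full $n$-qubit space, the operators $a_u+a_u^*$ are anticommuting Pauli strings [1], so the sum of $|W|$ of them squares to $|W|I$. Since $B_W$ is a compression of this sum,
$$\|B_W\|\le\sqrt{|W|}. \tag{1}$$

Let $Q_u$ project onto the simplices disjoint from $N(u)$. The $a_u$ anticommute, and
$$a_ua_v^*+a_v^*a_u=\begin{cases}Q_u,&u=v,\\ a_v^*a_u,&u\sim v,\\ 0,&\text{otherwise.}\end{cases} \tag{2}$$
For $u=v$, the two terms project onto the simplices to which $u$ can be added and those containing $u$. For $u\sim v$, we have $a_ua_v^*=0$. In the remaining case, removing $u$ does not affect whether $v$ can be inserted, so the terms cancel. These are the hard-core fermion relations of [15].

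We call $\Gamma$ an **$(L,\delta)$-instance** of order $k$ if $\zeta_k\ge e^{-L}$ and every nonzero eigenvalue of $\Delta_k$ is at least $\lambda:=\delta n>0$.

### 2.2 NISQ-QTDA Algorithm

Betti number estimation (BNE) asks for $\beta_k/|S_k|$ to additive error $\epsilon$. We call an input *informative* if $\beta_k/|S_k|>\epsilon$. On every other input, $0$ is a correct answer.

NISQ-QTDA estimates the trace of $p(\Delta_k/n)$. Here $p$ is an *$(\epsilon,\delta)$-filter*, meaning a polynomial with
$$|p(0)|\le\epsilon\qquad\text{and}\qquad |1-p(x)|\le\epsilon\ \text{ for } x\in[\delta,1].$$
A filter of degree $m$ uses $m$ rounds of depth $O(n)$. The running time stated in [1] is the depth multiplied by
$$R=\epsilon^{-2}\,\zeta_k^{-2\log(1/(\delta\epsilon))}. \tag{3}$$

Kozlov's theorem, in the form of [9, Theorem 10], gives $\beta_k\le(n/r-1)^r$ for every clique complex. Since $\binom nr\ge(n-r)^r/r!$, it follows that
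$$\beta_k\le\frac{r!}{r^r}\binom nr . \tag{4}$$
This already limits informative inputs to $k=O(\log n)$ when $\epsilon$ and $\zeta_k$ are inverse polynomial.

**Remark 1 (Scaling).** In [1] the Laplacian is scaled by $O(1/k)$, whereas [3] uses $1/n$. We use $1/n$. By Theorem 6, almost all eigenvalues exceed $n/2$ at constant density and high order, so a scale of order $n$ is necessary.

## 3 Localization of Harmonic Chains

We now develop the three ingredients. Together they show that a harmonic chain is determined by its coefficients on a small family of simplices.

### 3.1 Hubs from Clique Density

The following estimate is a version of Janson's inequality [16] for samples of fixed size. Appendix A.1 gives a direct proof.

**Lemma 1.** *Let $F$ be a graph on $n$ vertices with maximum degree at most $d$. For $2\le j\le n$, let $z_j$ be the probability that a uniform $j$-set is independent in $F$.*

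*(a) If $z_j>0$ and $\eta=(j-2)(d+1)/n$, then $\log(1/z_j)\ge(1-3\eta)\,j(j-1)|F|/n^2$.*

*(b) If $\eta'=j(d+1)/n<1$, then $\log(1/z_j)\le(1-\eta')^{-2}\,j(j-1)|F|/n^2$.*

**Lemma 2.** *Suppose $\zeta_k\ge e^{-L}$ and $0\le D\le n/(2r)$. There are a spanning subgraph $F\subseteq H$ of maximum degree at most $D+1$ and a set $U\subseteq V$ such that $H-U$ is contained in $F$, $H-U$ has maximum degree at most $D$, and*
$$|U|\le\frac{2|F|}{\max\{1,D\}}\le\frac{486\,Ln^2}{r^2\max\{1,D\}} .$$

*Proof.* Put $d=\lfloor D\rfloor+1$, so that $\max\{1,D\}\le d\le n/r$. Let $F$ be an edge-maximal spanning subgraph of $H$ with maximum degree at most $d$. Let $U$ be its set of vertices of degree $d$. Then $|U|\le2|F|/d$. By maximality, every edge of $H-U$ lies in $F$, so $H-U$ has maximum degree at most $d-1\le D$.

Apply Lemma 1(a) with $j=\lceil r/9\rceil+1\le r$. Here $z_j\ge z_r\ge\zeta_k$ and $\eta\le2/9$. Hence $L\ge r^2|F|/(243n^2)$. ∎

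We call the vertices of $U$ *hubs*.

### 3.2 Splitting the Boundary Operator

Let $V=U\sqcup W$ be any partition such that $H[W]$ has maximum degree at most $D$. For a simplex $\sigma$, define
$$t(\sigma)=|\sigma\cap W|,\qquad w(\sigma)=|W\setminus N(\sigma\cap U)| .$$
So $t$ counts the vertices of $\sigma$ outside the hubs, and $w$ counts the positions that the hubs of $\sigma$ leave available for them. A unit chain $\psi$ defines a random simplex with probabilities $\psi(\sigma)^2$. The symbols $\mathbb P$ and $\mathbb E$ refer to this distribution.

**Lemma 3.** *Every unit $k$-chain $\psi$ satisfies*
$$\mathbb E\,w\le\big(\|B\psi\|+\sqrt{|U|}\big)^2+2D\,\mathbb E\,t .$$

*Proof.* By (2),
$$B_W^2=\sum_{u\in W}Q_u+\sum_{u,v\in W,\ u\sim v}a_v^*a_u, \tag{5}$$
where the second sum is over ordered pairs. The first sum is diagonal, with entries $|W\setminus N(\sigma)|\ge w(\sigma)-Dt(\sigma)$. For the second sum,
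$$\sum_{u,v\in W,\ u\sim v}\langle a_v\psi,a_u\psi\rangle\ge-D\sum_{u\in W}\|a_u\psi\|^2=-D\,\mathbb E\,t .$$
Thus $\|B_W\psi\|^2\ge\mathbb E\,w-2D\,\mathbb E\,t$. Since $B_W=B-B_U$, inequality (1) gives $\|B_W\psi\|\le\|B\psi\|+\sqrt{|U|}$. ∎

A bound on $\mathbb E\,w$ gives a bound on dimension.

**Lemma 4.** *Let $K$ be a space of $k$-chains in which every unit vector has $\mathbb E\,w\le s$, where $s\ge0$. Then*
$$\dim K\le\binom{|U|+\lfloor s\rfloor}{r}\qquad\text{and}\qquad \dim K\le\Big(\frac{|U|+s}{n}\Big)^r\binom nr .$$

*Proof.* No nonzero vector of $K$ vanishes on all simplices with $w\le s$, so $\dim K$ is at most the number of these simplices. Each consists of a set $\tau\subseteq U$ and a subset of $W\setminus N(\tau)$, which has at most $\lfloor s\rfloor$ elements. Their number is at most
$$\sum_j\binom{|U|}{j}\binom{\lfloor s\rfloor}{r-j}=\binom{|U|+\lfloor s\rfloor}{r}.$$
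The second bound follows from the first if $|U|+s\le n$, and is trivial otherwise. ∎

### 3.3 Using the Spectral Gap

We test the gap on the contractions $a_u\phi$ of a harmonic chain. These are the test vectors of Aharoni, Berger and Meshulam [10], who sum their energies over all vertices to compare the smallest eigenvalues of $\Delta_k$ and $\Delta_{k-1}$. We make two changes. We observe that the contractions are boundaries, so that they see the nonzero spectrum of $\Delta_k$ itself. We also sum over $W$ only.

**Lemma 5.** *If the nonzero eigenvalues of $\Delta_k$ are at least $\lambda$, then every unit harmonic $k$-chain $\phi$ satisfies*
$$\lambda\,\mathbb E\,t\le|U|+\mathbb E\,w .$$

*Proof.* Let $\Pi_u$ project onto the simplices containing $u$. Then $\partial\Pi_u-\Pi_u\partial=a_u$, so $a_u\phi=\partial\Pi_u\phi$ is the boundary of a $k$-chain. On the space of these boundaries, every eigenvalue of $\partial\partial^*$ is a nonzero eigenvalue of $\Delta_k$. Hence
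$$\|\partial^*a_u\phi\|^2\ge\lambda\|a_u\phi\|^2=\lambda\,\mathbb P[u\in\sigma].$$

Since $\partial^*\phi=0$, equation (2) gives
$$\partial^*a_u\phi=Q_u\phi+\sum_{v\sim u}a_v^*a_u\phi .$$
The first term is supported on simplices that miss $N(u)$. The term indexed by $v$ is supported on simplices that meet $N(u)$ exactly in $\{v\}$. All the terms are therefore orthogonal.

The operator $a_v^*a_u$ exchanges $u$ for $v$, and this exchange is possible exactly when $\sigma\cap N(v)=\{u\}$. We obtain
$$\lambda\,\mathbb P[u\in\sigma]\le\mathbb P[\sigma\cap N(u)=\emptyset]+\sum_{v\in V}\mathbb P\big[\sigma\cap N(v)=\{u\}\big].$$

Now sum over $u\in W$. For a fixed $\sigma$, the right side counts the vertices of $W$ with no neighbour in $\sigma$, together with the vertices of $V$ whose unique neighbour in $\sigma$ lies in $W$. No vertex is counted twice. A counted vertex of $W$ has no neighbour in $\sigma\cap U$, so the count is at most $|U|+w(\sigma)$. ∎

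Lemmas 3 and 5 bound $\mathbb E\,w$ and $\mathbb E\,t$ in terms of each other. Combining them gives a bound that does not involve $n$.

**Lemma 6 (Localization).** *Suppose the nonzero eigenvalues of $\Delta_k$ are at least $\lambda>0$, and $H-U$ has maximum degree at most $\lambda/4$. Then every unit harmonic $k$-chain satisfies $\mathbb E\,w\le3|U|$ and $\mathbb E\,t\le4|U|/\lambda$. Consequently,*
$$\beta_k\le\binom{4|U|}{r}\qquad\text{and}\qquad\beta_k\le\Big(\frac{4|U|}{n}\Big)^r\binom nr .$$

*Proof.* Lemmas 3 and 5 give
$$\mathbb E\,w\le|U|+\tfrac\lambda2\,\mathbb E\,t\le|U|+\tfrac12\big(|U|+\mathbb E\,w\big).$$
Thus $\mathbb E\,w\le3|U|$. The other claims follow from Lemmas 5 and 4. ∎

## 4 Theoretical Analyses

We first state the trade-off and its sharpness. We then give the complexity results and discuss quantum advantage. Throughout, $C=10^5$ and $c=1/400$. These constants are not optimized.

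### 4.1 Trade-off Analysis

Define
$$\Phi=\min\Big\{\sqrt{L/r},\ \frac{L}{\delta r^2}\Big\}.$$

**Theorem 1.** *Let $\Gamma$ be an $(L,\delta)$-instance of order $k$ on $n$ vertices with $\beta_k>0$. Then*
$$\text{(i)}\ \ \delta\le\frac1r,\qquad\text{(ii)}\ \ r^3\max\{1,\delta n\}\le CLn^2,\qquad\text{(iii)}\ \ \frac{\beta_k}{|S_k|}\le(C\Phi)^r .$$

Part (i) is an equality for the clique complex of a balanced complete $r$-partite graph. The examples of [5] thus have the largest gap that any clique complex with a $k$-dimensional hole can have.

The restriction to clique complexes is essential. The full $k$-skeleton of a simplex has $\zeta_k=\delta=1$ and $\beta_k/|S_k|=1-r/n$.

**Theorem 2.** *Let $r\ge2$, $1/r\le L\le r$, $0<\delta\le c/r$ and $n\ge r/(c\Phi)$. There is an explicit $(L,\delta)$-instance of order $k$ on $n$ vertices with*
$$\frac{\beta_k}{|S_k|}\ge(c\Phi)^r .$$

The condition on $n$ holds whenever $r^3\max\{1,\delta n\}\le c^2Ln^2$. The hypotheses on $\delta$ and $n$ are therefore (i) and (ii) with smaller constants. The two expressions in $\Phi$ cross at $\delta=\sqrt{L/r^3}$. A gap up to this value costs only a constant in the base, and beyond it the base decreases in proportion to $1/\delta$.

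Without a gap requirement, the constant in the base can be determined.

**Theorem 3.** *Let $M$ be the maximum of $\beta_k/|S_k|$ over clique complexes on $n$ vertices with $\zeta_k\ge e^{-L}$. If $r\to\infty$, $1/r\le L=o(r)$ and $Ln^2/r^3\to\infty$, then*
$$M^{1/r}=(1+o(1))\,\frac1e\sqrt{\frac{2L}{r}} .$$

### 4.2 Complexity Analysis

The diagonal entry of $\Delta_k$ at $\sigma$ is $r$ plus the number of $(k+1)$-simplices containing $\sigma$. It can be computed with $O(nr)$ adjacency tests. When the density is high relative to the gap, these entries determine the Betti number.

**Theorem 4.** *For every $(L,\delta)$-instance with $L\le(r\delta)^2/C$,*
$$\beta_k=\big|\{\sigma\in S_k:\ (\Delta_k)_{\sigma\sigma}\le\delta n/2\}\big| .$$

In this regime either $\delta>1/r$ and the answer is $0$, or $\zeta_k\ge1/2$. Sampling $O(\epsilon^{-2})$ random $r$-sets therefore solves BNE classically with constant success probability, using $O(nr/\epsilon^2)$ adjacency tests. The exact problem remains hard.

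**Theorem 5.** *(a) Given a clique complex, an order $k$ and a lower bound $\delta\le1$ on the normalized gap, $\beta_k$ can be computed exactly in time $n^{O(1/\delta)}$.*

*(b) Fix $0<\eta\le10^{-6}$. Under the promise that $\zeta_k\ge1-\eta$ and the normalized gap is at least $(1-\eta)/r$, deciding whether $\beta_k>0$ is NP-complete and computing $\beta_k$ is #P-complete.*

*(c) Under the Exponential Time Hypothesis, the decision problem in (b) has no algorithm with running time $f(k)\,n^{o(k)}$ for any computable $f$. The order of the exponent in (a) is then optimal.*

So $\delta=1/(k+1)$ is a computational threshold. Above it there are no holes, and at any constant factor below it their detection is NP-hard.

### 4.3 Quantum Advantage

**Corollary 1.** *The following minima are taken over all $n$, $\epsilon$ and $\delta$, and all informative clique complexes of order $k$ with normalized gap at least $\delta$, as $k\to\infty$.*

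*(a) For fixed $L>0$, the least degree of an $(\epsilon,\delta)$-filter among inputs with $\zeta_k\ge e^{-L}$ is $\Theta(k^{3/2}\log k)$.*

*(b) With no restriction on density, the least value of the factor $R$ in (3) is $k^{(1+o(1))k}$.*

The lower bounds hold on every informative input, including the most favourable ones. By (b), the running time stated in [1] is polynomial on an informative input only if $k=O(\log n/\log\log n)$. The algorithm of [2], in comparison, reaches $k=\Theta(\log n)$ on complete multipartite graphs. The corollary concerns polynomial filters and the expression (3). It is not a circuit lower bound for arbitrary quantum algorithms.

**Table 1.** Extremal values for clique complexes with $\zeta_k\ge1/2$. In the first two rows, $k\to\infty$ and $n$ is sufficiently large.

| Quantity | Bound from [7, 9] | True value |
|---|---|---|
| Largest $(\beta_k/\lvert S_k\rvert)^{1/r}$ | $e^{-1}+o(1)$ | $(1+o(1))\,e^{-1}\sqrt{2\log 2/k}$ |
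| The same, with $\delta\ge c/r$ | $e^{-1}+o(1)$ | $\Theta(1/k)$ |
| Largest $k$ with $\beta_k>0$ | $n/2-1$ | $\Theta(n^{2/3})$ |
| The same, with $\delta\ge c/r$ | $n/2-1$ | $\Theta(n^{1/2})$ |

**Approximate BNE:** When there is no gap, [1] proposes counting the eigenvalues below a chosen threshold. A constant threshold does not give a large count on dense complexes of high order.

**Theorem 6.** *Let $\nu_k(\theta)$ be the number of eigenvalues of $\Delta_k$ that are at most $\theta n$. For every clique complex with $\zeta_k\ge e^{-L}$ and every $\theta\ge0$,*
$$\nu_k(\theta)\le\Big(\sqrt\theta+32\,(L/r)^{1/4}\Big)^{2r}\binom nr .$$
*In particular, $\nu_k(\theta)/|S_k|\le(\theta+o(1))^r$ for fixed $\theta\in(0,1)$ and $L=o(r)$. If $r\to\infty$ and $n/r\to\infty$, this rate is attained by complexes with $\zeta_k\ge1/2$.*

## 5 Conclusion

Density, spectral gap and homology constrain one another in a clique complex. Theorems 1 and 2 determine the constraint for $1/r\le L\le r$, up to constants in the thresholds and in the base. At constant density, an informative input needs precision $k^{-\Omega(k)}$ and a filter of degree $\Omega(k^{3/2}\log k)$. When density and gap are both nearly maximal, the estimation problem reduces to classical sampling.

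We have not determined the exact base when the gap term of $\Phi$ is the smaller one, or when $L$ is a fixed fraction of $r$.

## Appendix A: Methodology Details

### A.1 Proof of Lemma 1

For $1\le s\le j-1$, let $(x_1,\dots,x_s)$ be a uniformly random ordered independent set of $F$, with underlying set $I$. Then $z_1=1$ and
$$\frac{z_{s+1}}{z_s}=1-\frac{\mathbb E|N(I)|}{n-s}, \tag{6}$$
where neighbourhoods are taken in $F$. Given the other coordinates, $x_i$ is uniform on a set whose size lies between $n-(s-1)(d+1)$ and $n$.

*(a)* We may assume $\eta<1/3$. Each $x_i$ takes any given value with probability at most $1/((1-\eta)n)$.

Fix an ordered edge $(u,v)$. The set $N(u)\cup N(v)$ contains $u$ and has at most $2d$ elements. The coordinates other than $x_i$ all avoid it with probability at least
$$1-\frac{2d(s-1)}{(1-\eta)n}\ge1-3\eta .$$
Given this event, $x_i=u$ with probability at least $1/n$. Summing over $i$ gives
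$$\mathbb P\big[I\cap N(v)=\{u\}\big]\ge(1-3\eta)\,s/n .$$
Summing over ordered edges gives $\mathbb E|N(I)|\ge2(1-3\eta)s|F|/n$. By (6), $\log(z_s/z_{s+1})\ge2(1-3\eta)s|F|/n^2$. Now sum over $s$.

*(b)* The bound on point probabilities gives $\mathbb E|N(I)|\le2s|F|/((1-\eta')n)$. Also $s+|N(I)|\le\eta'n$ always holds, so in particular $z_j>0$. By (6) and the inequality $-\log(1-x)\le x/(1-x)$,
$$\log\frac{z_s}{z_{s+1}}\le\frac{\mathbb E|N(I)|}{n-s-\mathbb E|N(I)|}\le\frac{2s|F|}{(1-\eta')^2n^2}.$$
Sum over $s$. ∎

### A.2 The Extremal Complexes

For $b,\ell\ge1$, let $Y(b,\ell)$ have $b$ hubs and $\ell$ leaves, where a pair is far exactly when it contains a hub. This complex is a full simplex on the leaves together with $b$ isolated points. The spectrum of $B^2$ is as follows.

- On the empty simplex, the eigenvalue is $b+\ell$.
- On vertices, $B^2$ is the Laplacian of the graph of close pairs plus the all-ones matrix. Its eigenvalues are $0$, $\ell$ and $b+\ell$, with multiplicities $b$, $\ell-1$ and $1$.
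- On all higher simplices, the eigenvalue is $\ell$.

A disjoint union of far graphs corresponds to a join of complexes. The chain space of a join is the tensor product of the chain spaces, and the eigenvalues of $B^2$ add [17]. Hence the join of $Y(b_1,\ell_1),\dots,Y(b_r,\ell_r)$ has $\beta_k=\prod_ib_i$, and its nonzero eigenvalues are at least $\min_i\ell_i$. The join of $r$ copies of $Y(b,1)$ is the balanced multipartite example, with gap exactly $b+1=n/r$.

Suppose $r(b+\ell)\le n$, and put $b'=\lceil b/r\rceil$. Let $X(b,\ell)$ be the join of $r-1$ copies of $Y(b,\ell)$ and one copy of $Y(b',\ell')$, where $\ell'\ge\ell$ is chosen to give $n$ vertices in total. Then
$$\beta_k=b^{r-1}b'\ge b^r/r,\qquad\text{and all nonzero eigenvalues are at least }\ell. \tag{7}$$

Let $F$ be the far graph after the $b'$ hubs of the last block are deleted. It has $n-b'$ vertices, maximum degree $b+\ell-1$, and $(r-1)\big(\binom b2+b\ell\big)$ edges. A random $r$-set meets the deleted hubs with probability at most $b'r/n\le(b+r)/n$. Therefore
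$$\zeta_k\ge\Big(1-\frac{b+r}{n}\Big)z_r(F). \tag{8}$$

### A.3 A Bound in Terms of Hubs and Edges

Theorem 3 needs a more precise count than Lemma 4. We use the minimum-degree recursion of Adamaszek [8], keeping track of deleted edges as Beers and Botnan do in their vanishing theorem [9, Section 5]. Let $h_j(H)$ be the reduced Betti number in dimension $j-1$ of the complex of independent sets of $H$.

**Lemma 7.** *Let $x>0$ and $y=x/\sqrt e$. For every graph $H$, vertex set $U$ and $j\ge0$,*
$$h_j(H)\le y^j\exp\Big(\frac{|U|}{y}+\frac{|H-U|}{x^2}\Big).$$

*Proof.* The case $j=0$ holds because $h_0\le1$. Write $N[v]=N(v)\cup\{v\}$. For $j\ge1$, the exact sequence of deletion and link gives
$$h_j(H)\le h_j(H-v)+h_{j-1}(H-N[v]). \tag{9}$$

First let $U=\emptyset$ and induct on $j$. If $H$ has no vertices, then $h_j(H)=0$. Otherwise choose a vertex of minimum degree $d$, and delete its neighbours $v_1,\dots,v_d$ one at a time using (9). The final complex is a cone and contributes nothing.

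The $i$th link is given by an induced subgraph of $H-N[v_i]$. The set $N[v_i]$ has more than $d$ vertices, each of degree at least $d$, so it meets at least $d^2/2$ edges. Thus
$$h_j(H)\le d\,e^{-d^2/(2x^2)}\,y^{j-1}e^{|H|/x^2}\le y^je^{|H|/x^2},$$
because $de^{-d^2/(2x^2)}$ is maximized at $d=x$.

For general $U$, apply (9) with $v\in U$ and induct on $|U|$. Each hub multiplies the bound by at most $1+1/y\le e^{1/y}$. ∎

## Appendix B: Proofs of the Theorems

Throughout, $\alpha=\sqrt{L/r}$. We start with Theorem 6, which is used for Theorem 1.

**Proof of Theorem 6.** The bound is trivial if $\alpha>1/2$. Otherwise, Lemma 2 with $D=\alpha n/r$ gives a set $U$ with $|U|\le486\alpha n$.

Let $K$ be the span of the eigenvectors with eigenvalue at most $\theta n$. By Lemma 3 and $t\le r$, every unit vector of $K$ has
$$\mathbb E\,w\le s:=\big(\sqrt\theta+\sqrt{486\alpha}\big)^2n+2\alpha n .$$
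Moreover,
$$\frac{|U|+s}{n}\le\theta+2\sqrt{486\alpha\theta}+974\alpha\le\big(\sqrt\theta+32\sqrt\alpha\big)^2 .$$
Lemma 4 gives the bound. For the normalized form, use $\zeta_k^{-1/r}\le e^{L/r}$.

For sharpness, put $b=\lfloor n/(2r)\rfloor$ and $q=\lfloor\theta n\rfloor$. Join $Y(b,n-b-q)$ with a full simplex on $q$ vertices, on which $B^2=qI$. Every $r$-set avoiding the hubs is a simplex, so $\zeta_k\ge1-br/n\ge1/2$. The eigenvalue $q$ has multiplicity at least
$$b\binom q{r-1}\ge\frac14\binom qr=(\theta+o(1))^r\binom nr . \qquad\blacksquare$$

**Proof of Theorem 1.** Apply Lemma 5 with $U=\emptyset$ to a unit harmonic chain. Here $t=r$ and $w=n$, so $\lambda r\le n$. This is (i).

By (i), Lemma 2 applies with $D=\lambda/4$. It gives
$$4|U|\le\frac{7776\,Ln^2}{r^2\max\{1,\lambda\}}. \tag{10}$$
Lemma 6 and $\beta_k>0$ force $4|U|\ge r$, which proves (ii).

The same lemma gives $\beta_k\le(7776L/(\delta r^2))^r\binom nr$. Theorem 6 with $\theta=0$ gives $\beta_k\le(1024\alpha)^r\binom nr$. If $L\le r$, then $\binom nr\le e^r|S_k|$, and (iii) follows since $7776e<C$. If $L>r$, then $\Phi\ge1$ by (i), and (iii) is trivial. ∎

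**Proof of Theorem 2.** Put $\gamma=1/36$, $b=\lfloor\gamma\Phi n/r\rfloor$ and $\ell=\lceil\delta n\rceil$. The hypotheses give
$$\Phi\le\alpha\le\min\{1,L\},\qquad \frac rn\le c\Phi,\qquad b\ge\max\Big\{1,\frac{\gamma\Phi n}{2r}\Big\},\qquad b+\ell\le\frac{3\gamma n}{r}.$$
So $X(b,\ell)$ is defined. By (7), its gap is at least $\delta n$ and
$$\frac{\beta_k}{|S_k|}\ge\frac{(b/2)^r}{(en/r)^r}\ge\Big(\frac{\gamma\Phi}{4e}\Big)^r\ge(c\Phi)^r .$$

It remains to bound the density using (8). The two terms of $\Phi$ give
$$|F|\le r(b^2+b\delta n)\le2\gamma Ln^2/r^2 .$$
The graph $F$ has at least $n/2$ vertices, so Lemma 1(b) applies with $j=r$ and $\eta'\le1/6$. It yields $\log(1/z_r(F))\le12\gamma L$.

Also $(b+r)/n\le\gamma/r+c\Phi\le2\gamma\min\{1,L\}$, so the first factor of (8) is at least $e^{-4\gamma L}$. Hence $\zeta_k\ge e^{-16\gamma L}\ge e^{-L}$. ∎

**Proof of Theorem 3.** Put $x=\sqrt2\,\alpha n/r$. The hypotheses give $\alpha\to0$, $x\to\infty$ and $r=o(n)$. Every complex under consideration therefore has $|S_k|^{1/r}=(1+o(1))en/r$. It suffices to show that the maximum of $\beta_k^{1/r}$ is $(1+o(1))x$.

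For the upper bound, take $F$ and $U$ from Lemma 2 with $D=\sqrt\alpha\,n/r$. Lemma 1(a) applies with $j=r$ and $\eta=o(1)$, so
$$|H-U|\le|F|\le(1+o(1))\frac{Ln^2}{r^2}=\big(\tfrac12+o(1)\big)rx^2 .$$
Since $x/D\to0$, we have $|U|\le2|F|/D=o(rx)$. Lemma 7 now gives
$$\beta_k\le(x/\sqrt e)^r\,e^{r/2+o(r)}=\big((1+o(1))x\big)^r .$$

For the lower bound, fix $\xi\in(0,1)$ and take $X(b,1)$ with $b=\lfloor\xi x\rfloor$. Here $r(b+1)=o(n)$, and the graph $F$ of (8) has $(\xi^2+o(1))Ln^2/r^2$ edges. Lemma 1(b) gives $\log(1/z_r(F))\le(\xi^2+o(1))L$.

Moreover, $(b+r)/n=o(\alpha)$ and $\alpha\le\min\{1,L\}$. So (8) gives $\zeta_k\ge e^{-L}$ for large $r$. By (7), $\beta_k^{1/r}\ge(\xi-o(1))x$. Let $\xi\to1$. ∎

**Proof of Theorem 4.** If $\delta>1/r$, then $\beta_k=0$ by Theorem 1. All eigenvalues, and hence all diagonal entries, are then at least $\lambda$, so both sides vanish.

Suppose $\delta\le1/r$, and take $U$ from Lemma 2 with $D=\lambda/4$. The bound (10) and the hypothesis give $|U|\le1944\lambda/C\le\lambda/32$. Define
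$$\mathcal A=\{\sigma\in S_k:\ \sigma\subseteq U,\ w(\sigma)\le\lambda/8\}.$$
For a unit harmonic chain, Lemma 6 and Markov's inequality give
$$\mathbb P[\sigma\notin\mathcal A]\le\mathbb E\,t+\frac8\lambda\,\mathbb E\,w\le\frac18+\frac34<1 .$$
No nonzero harmonic chain vanishes on $\mathcal A$, so $\beta_k\le|\mathcal A|$.

Conversely, let $\psi$ be a unit chain supported on $\mathcal A$. By (5), $\|B_W\psi\|^2=\mathbb E\,w\le\lambda/8$. Together with (1), this gives
$$\|B\psi\|^2\le\big(\sqrt{\lambda/8}+\sqrt{\lambda/32}\big)^2=\tfrac9{32}\lambda .$$
By the min–max principle, $\Delta_k$ has at least $|\mathcal A|$ eigenvalues below $\lambda$. These are zero, so $\beta_k=|\mathcal A|$. The same inequality shows that the diagonal entries indexed by $\mathcal A$ are at most $\lambda/2$.

Finally, suppose some $\sigma\in S_k\setminus\mathcal A$ has diagonal entry at most $\lambda/2$. By the triangle and Cauchy–Schwarz inequalities, every unit chain supported on $\mathcal A\cup\{\sigma\}$ has
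$$\|B\psi\|^2\le\big(\tfrac9{32}+\tfrac12\big)\lambda<\lambda .$$
This would give $\beta_k\ge|\mathcal A|+1$, a contradiction. ∎

**Proof of Theorem 5.** *(a)* If $r>1/\delta$, output $0$. Otherwise compute the ranks of the two boundary matrices, which have at most $n^{r+1}$ rows and columns.

*(b)* Under the promise, Theorem 4 applies with $L=2\eta$ and $\delta=(1-\eta)/r$. It expresses $\beta_k$ as the number of $r$-sets that pass a polynomial-time test. This gives membership in NP and in #P.

For hardness, we use the clique-whiskering of Cook and Nagel [18], with each whisker replaced by many mutually close vertices as in the blow-up of [13]. Given a graph $G$ and $r\ge2$, let $U=V(G)\times\{1,\dots,r\}$. Declare $(x,i)$ and $(y,j)$ close exactly when $i\ne j$ and $xy$ is an edge of $G$. For each colour $i$, add $\ell=\lceil16/\eta^2\rceil\,|U|$ leaves, each far from the hubs of colour $i$ and close to every other vertex.

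Let $W$ be the set of leaves, so that $n=|U|+r\ell$. Every subset of $W$ is a simplex, and hence $\zeta_k\ge1-r|U|/n\ge1-\eta$.

By (5), $B_W^2$ is diagonal with entries $\ell(r-|\sigma\cap U|)$. A simplex with $r$ hubs contains no leaves. So on chains of any dimension other than $k$, these entries are at least $\ell$, and (1) gives
$$\|B\psi\|\ge\big(\sqrt\ell-\sqrt{|U|}\big)\|\psi\|\ge(1-\eta/4)\sqrt\ell\,\|\psi\| .$$
Reduced homology therefore vanishes outside dimension $k$. Every nonzero eigenvalue of $\Delta_k$ is an eigenvalue in an adjacent dimension, so it is at least $(1-\eta/4)^2\ell\ge(1-\eta)n/r$.

The Euler characteristic now gives $(-1)^r\beta_k=\sum_{\sigma\in\Gamma}(-1)^{|\sigma|}$. Group the simplices by $\tau=\sigma\cap U$. If $|\tau|<r$, the leaves range over all subsets of a nonempty set, and the contributions cancel. So $\beta_k$ is the number of simplices with $r$ hubs, which is $r!$ times the number of $r$-cliques of $G$. This proves both hardness claims.

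*(c)* The reduction has $n=O(r^2|V(G)|)$ and $k=r-1$. Under the Exponential Time Hypothesis, $r$-cliques cannot be detected in time $f(r)|V(G)|^{o(r)}$ for any computable $f$ [19]. ∎

**Proof of Corollary 1.** Put $\Lambda=\log(1/\epsilon)$. On an informative input with $\zeta_k\ge e^{-L}$, Theorem 1 gives
$$\delta\le\frac1r,\qquad 2\Lambda\ge r\log\frac{r}{C^2L}. \tag{11}$$

*(a)* A filter $p$ of degree $m$ has $|1-p|\le\epsilon$ on $[1/r,1]$. The extremal growth property of the Chebyshev polynomial $T_m$ gives
$$1-\epsilon\le|1-p(0)|\le\epsilon\,T_m\Big(\frac{r+1}{r-1}\Big)\le\epsilon\Big(\frac{\sqrt r+1}{\sqrt r-1}\Big)^m .$$
Hence $m=\Omega(\sqrt r\,\Lambda)=\Omega(r^{3/2}\log r)$.

For the upper bound, apply Theorem 2 with $\delta=c/r$ and take $\epsilon=\frac12(c\Phi)^r$, so that $\Lambda=O(r\log r)$. The polynomial
$$p(x)=1-T_m\Big(\frac{1+\delta-2x}{1-\delta}\Big)\Big/\,T_m\Big(\frac{1+\delta}{1-\delta}\Big)$$
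is an $(\epsilon,\delta)$-filter for some $m=O(\Lambda/\sqrt\delta)$.

*(b)* Take $L=\log(1/\zeta_k)$. By (3) and (11),
$$\log R\ge2(1+L)\Lambda+2L\log r .$$
For large $r$ there are four cases.

- If $L\le1$, then (11) gives $\log R\ge r\log r-O(r)$.
- If $1<L\le2\log r$, then (11) gives $\log R\ge4\Lambda\ge r\log r$.
- If $2\log r<L\le r/2$, then (4) gives $\Lambda\ge r/4$, so $\log R\ge2L\Lambda\ge r\log r$.
- If $L>r/2$, then $\log R\ge2L\log r\ge r\log r$.

For the upper bound, apply Theorem 2 with $L=1/\log r$ and $\delta=r^{-2}$, and take $\epsilon=\frac12(c\Phi)^r$. Then $\Lambda=(\frac12+o(1))r\log r$, and so $\log R\le(1+o(1))r\log r$. ∎
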